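# Coordinating Cascade Sizes for NFT Profit Maximization with Anonymous Breeding: Nearly Tight Square-Root-Logarithmic Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *NFT Profit Maximization (NPM)*, a marketplace chooses airdrops and sale quantities, and earns from both the auctions and the offspring bred by the winners. The known approximation factor grows with the quantities, the valuations and the offspring values. We determine how far this can be improved under *anonymous breeding*, where an offspring's value depends only on its two distinct parent types and the sold copies form a most valuable pairing. Let $l$ be the largest quantity limit, and let the NFTs spread independently under the independent cascade or linear threshold model. For every $\varepsilon>0$ and all large $l$, we prove that approximation within $(\log l)^{1/2-\varepsilon}$ is NP-hard, even with one airdrop per NFT and influence confined to a forest. Under the Unique Games Conjecture, the factor rises to $\Omega(\sqrt{\log l}/\log\log l)$. We also design a randomized polynomial-time $O(\sqrt{\log l})$-approximation algorithm whose factor depends on no other parameter. The exponent $1/2$ is therefore optimal for anonymous breeding unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

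## 1 INTRODUCTION

Non-fungible tokens (NFTs) are often promoted by giving free copies to influential users. Teng et al. [20] model such a launch as NPM. Interest spreads from the airdrops, a limited edition of each NFT is auctioned, and the buyers pair their copies to breed offspring. They obtain an approximation factor of $ea(1+c)$. Here $a$ compares the total valuation of an audience with the reserve price, and $c$ is proportional to the largest quantity and the largest offspring value. They also rule out a factor of $|V|^{1/(\log\log|V|)^{O(1)}}$ for $|V|$ users under the exponential time hypothesis.

In general NPM, it matters exactly who wins an auction, since holders breed with their friends. In a public siring market, any two holders of compatible NFTs can breed. If the offspring's value is also determined by the parent types, only the *number* of copies sold of each NFT matters. We call this case *Anonymous NPM (ANPM)*. Three challenges remain in it.

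1) *Expected sales are misleading.* Two independent NFTs that each sell $l$ copies with probability $l^{-1/2}$, and none otherwise, yield one offspring in expectation. Selling $\sqrt l/2$ copies of each with certainty halves the sales but yields $\sqrt l/2$ offspring.

2) *Cascade sizes must be coordinated.* There are about $\log l$ scales of cascade size, and the scale at which an NFT should aim depends on the scales of its partners.

3) *Each copy breeds once.* Partners compete for copies, so the profit is not a sum of pairwise terms.

Our contributions are as follows.

- We prove that ANPM is NP-hard to approximate within $(\log l)^{1/2-\varepsilon}$ for all large $l$. Under the Unique Games Conjecture (UGC), the factor is $\Omega(\sqrt{\log l}/\log\log l)$ (Theorem 3.1).
- We design *Scale-Coordinated Airdrops (SCA)*, a randomized $O(\sqrt{\log l})$-approximation for ANPM (Theorem 4.4). It allows arbitrary budgets, reserve prices, quantity-dependent valuations and tables of offspring values.

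## 2 RELATED WORK

**Influence maximization.** For one product, the spread is submodular and greedy selection gives a constant factor [10, 15]. Constant factors persist for several products whose revenues add up [6, 14]. Breeding instead makes the products complements. Becker et al. [2] derive almost-polynomial hardness from Gap-ETH for a balancing objective in which three or more campaigns must reach the same user. In ANPM, the campaigns interact only through their sizes. We know of no earlier guarantee for ANPM other than the one inherited from [20], and of no superconstant lower bound.

**Techniques.** Our reduction uses noisy encodings and hypercontractivity as in [11, 13], the zig-zag product [19], and weight removal in the spirit of [4]. A proof of the UGC has recently been announced [17], but our $(\log l)^{1/2-\varepsilon}$ bound does not rely on it. SCA borrows the random split into seeds and buyers from [7], importance sampling from [9], and domination by mixtures from [3]. Comparing a stochastic matching with a linear program is standard [1], and so is balancing two roundings to obtain a square root [18].

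## 3 PROBLEM FORMULATION

### 3.1 NFT Terminology

We follow the model of [20]. A network $G=(V,E)$ has activation probabilities $a_e\in[0,1]$. Each NFT $n_k\in N$ has a budget $b_k\ge1$, a reserve price $p_k$ and a quantity limit $l_k\le|V|$. Let $l=\max\{2,\max_k l_k\}$. When $q$ copies are offered, user $u$ has valuation $v_{u,n_k}(q)$. The *prospective purchasers* are $V_k^{\rm pp}(q)=\{u:v_{u,n_k}(q)\ge p_k\}$.

Each NFT spreads in its own independent live-edge graph [10]. In the independent cascade (IC) model, each edge $e$ is live independently with probability $a_e$. In the linear threshold (LT) model, each user independently keeps at most one incoming edge, keeping $e$ with probability $a_e$. Let $R(S)$ be the set reachable from $S$ along live edges.

**Definition 3.1 (Plan).** A plan for $n_k$ is a seed set $S_k$ with $|S_k|\le b_k$ and a quantity $1\le q_k\le l_k$. The bidders are $(R(S_k)\setminus S_k)\cap V_k^{\rm pp}(q_k)$. The highest bidders, up to $q_k$ of them, each buy one copy at their valuation. We write $X_k$ for the number of copies sold and $TP_k$ for the expected total payment.

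### 3.2 Problem Definition

NPM maximizes $f=\sum_kTP_k+\lambda\, OS$. Here $OS$ is the expected total assessment of the offspring of sold copies, each of which breeds at most once, and $\lambda$ is a scaling parameter.

**Definition 3.2 (Anonymous NPM (ANPM)).** An instance is anonymous if it comes with a symmetric table $W_{km}\ge0$, with $W_{kk}=0$, such that $\lambda\,OS=\mathbb E\,\nu(X)$, where

$$\nu(X)=\max\Big\{\sum_{k<m}W_{km}z_{km}:\ z_{km}=z_{mk}\in\mathbb Z_{\ge0},\ \sum_m z_{km}\le X_k\ \ \forall k\Big\}.\tag{1}$$

ANPM asks for plans that maximize $f$ on such an instance. The maximum is denoted by OPT.

The original NFTs thus retain all their scarcity and rarity effects. The offspring values do not depend on the owner or on the other offspring, and user breeding quotas do not bind.

**Theorem 3.1.** *(a) For every $\varepsilon>0$ and every sufficiently large constant $l$, it is NP-hard to approximate ANPM within $(\log l)^{1/2-\varepsilon}$.*

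*(b) Under the UGC, for every sufficiently large constant $l$, it is NP-hard to approximate ANPM within $c_0\sqrt{\log l}/\log\log l$, where $c_0>0$ is absolute.*

*Both statements hold for IC and for LT, even if all budgets are 1, all valuations are 0 or 1, all offspring have equal assessments, and the edges of positive activation probability form a forest.*

### 3.3 Hardness Analysis

A *unique game* $\mathcal U$ is a bipartite multigraph with a permutation $\pi$ of $[L]$ on each edge $uv$. Its value $\mathrm{val}(\mathcal U)$ is the largest fraction of edges on which a labeling of the vertices satisfies $\pi(\text{label of }u)=\text{label of }v$. We use the following results. The constants in (F1) and (F3) are weakened to absorb the usual passage to unweighted bipartite instances.

- **(F1)** For every $\delta>0$ there is $L_0$ such that, over the alphabet $[L_0]$, distinguishing value at least $1/4$ from value at most $\delta$ is NP-hard. This follows from the 2-to-2 Games Theorem [12].
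- **(F2)** If a unique game has value at most $\delta$, its $t$-fold parallel repetition has value at most $(4\delta)^{t/4}$ [5, Corollary 1.3].
- **(F3)** Under the UGC, for every large constant $L$, distinguishing value at least $1/4$ from value at most $L^{-1/4}$ is NP-hard [11].
- **(F4)** Let $x$ be a uniform bit string, and obtain $y$ by flipping each bit independently with probability $\zeta<1/2$. Then $\Pr[x\in A,\,y\in B]\le(\Pr[x\in A]\Pr[y\in B])^{1/(2-2\zeta)}$. This is two-function hypercontractivity [16].

We pass through an intermediate problem. An *overlap instance* $H$ is a bipartite multigraph in which every vertex has a nonempty list of $s$-subsets of $[d]$. The elements of $[d]$ will become scales of cascade size. An assignment picks a set $A_u$ from the list of each vertex $u$. Define

$$K(A,B)=\sum_{i\in A,\,j\in B}2^{-|i-j|}.$$

Let $\mathrm{val}(H)$ and $\mathrm{val}_K(H)$ be the maxima, over assignments, of the edge averages of $|A_u\cap A_v|$ and $K(A_u,A_v)$, respectively. We identify sets with indicator vectors and extend $K$ bilinearly. Its matrix is symmetric with row sums at most 3, so $|K(A,B)|\le3\|A\|_2\|B\|_2$.

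**Lemma 3.2.** *Fix integers $\kappa\ge1$ and $L\ge2$ and a rational $\zeta\in(0,1/2)$. Put $r=2^\kappa$, $s=r\lceil\ln L\rceil$ and $d=sr$. A unique game $\mathcal U$ over $[L]$ can be converted in polynomial time into an overlap instance $H$ such that:*

*(i) $\mathrm{val}(H)\ge \mathrm{val}(\mathcal U)(1-\zeta)^\kappa s$;*

*(ii) if $\mathrm{val}(\mathcal U)\le r^{-1/\zeta}$, then $\mathrm{val}_K(H)\le15s/r$.*

PROOF. Identify $[d]$ with $[s]\times\{0,1\}^\kappa$. A *word* $\omega\in(\{0,1\}^\kappa)^s$ defines the set $A(\omega)=\{(i,\omega_i):i\in[s]\}$. For every vertex $u$ of $\mathcal U$ and every tuple $x=(x_\alpha)_{\alpha\in[L]}$ of words, create a vertex $(u,x)$ with list $\{A(x_\alpha):\alpha\in[L]\}$.

To generate an edge, pick a uniform edge $(u,v,\pi)$ of $\mathcal U$ and a uniform $x$. Obtain each $y_{\pi(\alpha)}$ from $x_\alpha$ by flipping bits independently with probability $\zeta$, and join $(u,x)$ to $(v,y)$. Since the parameters are constants, this distribution is uniform on a multigraph of polynomial size.

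For (i), let $(u,x)$ choose the word indexed by the optimal label of $u$. Over a satisfied edge, each of the $s$ blocks survives the noise with probability $(1-\zeta)^\kappa$.

For (ii), fix an assignment, described by indices $\alpha(u,x)$ and $\beta(v,y)$. For a fixed edge $(u,v,\pi)$, let

$$\gamma_a=\Pr_x[\alpha(u,x)=a]\cdot\Pr_y[\beta(v,y)=\pi(a)].$$

Cauchy–Schwarz gives $\sum_a\sqrt{\gamma_a}\le1$. Put $\tau=\zeta/(1-\zeta)$. By (F4) and Hölder's inequality,

$$\Pr[\beta=\pi(\alpha)]\le\sum_a\gamma_a^{(1+\tau)/2}\le\Big(\sum_a\sqrt{\gamma_a}\Big)^{1-\tau}\Big(\sum_a\gamma_a\Big)^{\tau}\le\Big(\sum_a\gamma_a\Big)^{\zeta}.$$

The edge average of $\sum_a\gamma_a$ is the expected value of a random labeling of $\mathcal U$. By Jensen's inequality, the indices therefore correspond with overall probability at most $\mathrm{val}(\mathcal U)^\zeta\le1/r$. Since $K\le3s$, this event contributes at most $3s/r$.

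Otherwise the payoff is at most $Z=\max_{b\ne\pi(a)}K(A(x_a),A(y_b))$. For fixed $b\ne\pi(a)$, the two words are independent and uniform. Given $y_b$, the quantity $K/3$ is a sum of $s$ independent variables in $[0,1]$ with total mean at most $s/r$. Hence $\mathbb Ee^{K/3}\le e^{2s/r}$, and

$$\mathbb EZ\le3\ln\big(L^2e^{2s/r}\big)\le12s/r.\qquad\square$$

**Lemma 3.3.** *For fixed $s$, an overlap instance $H$ can be converted in polynomial time into an instance $H'$ on a simple graph with no isolated vertices and maximum degree $\Delta\le(2s)^{O(1)}$, such that $\mathrm{val}(H')\ge\mathrm{val}(H)$ and $\mathrm{val}_K(H')\le\mathrm{val}_K(H)+2$.*

PROOF. We twice replace each vertex $u$ by a cloud of copies with the same list. Each time, all old edges receive equally many new edges, so val does not decrease. Given an assignment to the copies, let $\bar A_u$ be the mean vector over the cloud of $u$. The edge average of $K(\bar A_u,\bar A_v)$ is at most the old $\mathrm{val}_K$, because it is the expected value of an independent random assignment. It suffices to show that each step exceeds this average by at most 1.

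*Bounding the degree.* The cloud of $u$ consists of the pairs $(u,e)$ with $e\ni u$. Place on it a $D$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $1/(6s)$. Such expanders can be constructed with $D=(2s)^{O(1)}$ [8]. For each edge $e=uv$, join all $D$ expander neighbors of $(u,e)$ to all $D$ expander neighbors of $(v,e)$. These new edges form a $D^2$-regular multigraph.

Let $B_{u,e}$ be the mean vector over the expander neighbors of $(u,e)$. The new edge average is $\mathbb E_eK(B_{u,e},B_{v,e})$, and expansion gives $\mathbb E_{e\ni u}\|B_{u,e}-\bar A_u\|_2^2\le s/(6s)^2$. All mean vectors have norm at most $\sqrt s$, so the error is at most $2\cdot3\cdot\frac{\sqrt s}{6s}\cdot\sqrt s=1$.

*Removing parallel edges.* Let $\mu_{uv}\le D^2$ be the current multiplicities. Choose a prime $P\in[9s^2D^2,18s^2D^2]$ and sets $I_{uv}\subseteq\mathbb F_P$ of size $9s^2\mu_{uv}$. A left vertex gets copies $(u,t)$ for $t\in\mathbb F_P$. A right vertex gets copies $(v,g)$ for all $P^2$ affine maps $g:\mathbb F_P\to\mathbb F_P$. Join the two copies if $g(t)\in I_{uv}$. This graph is simple, has degree at most $P^2$, and has $P^2|I_{uv}|$ edges over the pair $uv$.

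The average of $K$ over these edges is $\mathbb E_gK(B_g,A_{v,g})$, where

$$B_g=|I_{uv}|^{-1}\sum_t\mathbf 1[g(t)\in I_{uv}]\,A_{u,t}.$$

The values $g(t)$ are uniform and pairwise independent. Thus $\mathbb E_g\|B_g-\bar A_u\|_2^2\le s/|I_{uv}|\le1/(9s)$, and the error is at most 1. Finally, delete the isolated vertices. □

We next need a gadget that produces a large cascade with small probability. An unlikely edge leading to a large audience does not work, because the marketplace could airdrop to the head of that edge. A slightly supercritical tree offers no such shortcut.

**Lemma 3.4.** *Let $\theta\in(0,1/4]$ be rational and $T=\theta^{-2}$. There is an out-tree with rational activation probabilities, whose leaves are called buyers, with the following properties. If $Y_u$ counts the buyers reached from a non-buyer $u$, then:*

*(i) $\mathbb E\min(Y_u,t)\le4\theta\min(t,T)$ for every such $u$ and every $t\ge0$;*

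*(ii) $\mathbb E\min(Y_u,T)\ge\theta T/2$ when $u$ is the root.*

PROOF. Take a complete binary tree of height $h$ with $(1+\theta)^h\ge T$, and give each edge probability $(1+\theta)/2$. Attach one buyer to each bottom node by an edge of probability $\xi=\theta T(1+\theta)^{-h}\le\theta$.

A node $u$ at height $i$ has $\mathbb EY_u=\xi(1+\theta)^i\le\theta T$. Its probability $\rho_i$ of reaching some buyer satisfies

$$\rho_0=\xi,\qquad \rho_{i+1}=1-\big(1-\tfrac{1+\theta}{2}\rho_i\big)^2.$$

This map is increasing on $[0,1]$ and sends $4\theta$ to $4\theta(1+\theta)-4\theta^2(1+\theta)^2\le4\theta$. Hence $\rho_i\le4\theta$ for all $i$, which proves (i).

For the root, $\mathbb EY=\theta T$. Grouping ordered pairs of buyers by the depth $i$ of their last common ancestor gives

$$\mathbb E\,Y(Y-1)=\tfrac12(\theta T)^2\sum_{i=0}^{h-1}(1+\theta)^{-i}\le\theta T^2.$$

Thus $\mathbb EY^2\le2\theta T^2$, and (ii) follows from $\min(y,T)\ge y-y^2/(4T)$. □

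PROOF OF THEOREM 3.1. Apply Lemmas 3.2 and 3.3 to obtain $H'$, with edge set $E'$. Suppose that $l\ge16^d$, and that $d$ is large enough for $16\Delta\le2^d$. For $j\in[d]$, let *gadget $j$* be the tree of Lemma 3.4 with $\theta_j=2^{-d-j}$ and $T_j=\theta_j^{-2}\le l$. Its size depends only on the constant $d$.

*Construction.* For each vertex $k$ of $H'$, create an NFT $n_k$ with budget 1, reserve price 1 and quantity limit $l$. For every set $A$ in its list, create a *promoter* with edges of probability 1 to the roots of fresh copies of the gadgets $j\in A$. The buyers in these gadgets value $n_k$ at 1. All other valuations are 0. Add isolated users if needed to make $|V|\ge l$.

For $km\in E'$, make every buyer of $n_k$ a friend of every buyer of $n_m$, with activation probability 0. Set all assessments to 1, which is the case $\eta_0=\dots=\eta_3=0$ of [20]. Set all breeding and siring probabilities and the quota to 1, and let $\lambda=l$. The table is then $W_{km}=l$ on $E'$ and 0 elsewhere. The edges of positive probability form a forest of out-trees, on which IC and LT coincide. We claim that

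$$\tfrac18\mathrm{val}(H')\le\frac{\mathrm{OPT}}{l\,|E'|}\le16\,\mathrm{val}_K(H')+2.\tag{2}$$

*Upper bound.* The payments total at most $l|N|\le2l|E'|$. A seed that sells any copy of $n_k$ is a non-buyer in the tree of one of its promoters. So for any plan there is a list member $A_k$ with $X_k\le\sum_{j\in A_k}Y_{kj}$, where $Y_{kj}$ is either zero or a variable $Y_u$ of gadget $j$. Independence and two applications of Lemma 3.4(i) give

$$\mathbb E\min(Y_{ki},Y_{mj})\le4\theta_i\,\mathbb E\min(Y_{mj},T_i)\le16\theta_i\theta_j\min(T_i,T_j)=16\cdot2^{-|i-j|}.$$

The minimum is subadditive in each argument. Therefore the edge $km$ yields at most $\mathbb E\min(X_k,X_m)\le16K(A_k,A_m)$ offspring in expectation.

*Lower bound.* Take an assignment attaining $\mathrm{val}(H')$, airdrop to its promoters, and offer $l$ copies of each NFT. Fix $km\in E'$ and $j\in A_k\cap A_m$. Consider all seeded gadgets of $k$, $m$ and their neighbors, except gadget $j$ of $k$ and gadget $j$ of $m$. With probability at least $1-2\Delta\cdot4\cdot2^{-d}\ge1/2$, none of them reaches a buyer. This event is independent of $Y_{kj}$ and $Y_{mj}$.

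On this event, $n_k$ and $n_m$ have no other partners, so they breed at least $\min(Y_{kj},Y_{mj},T_j)$ offspring. By Lemma 3.4(ii),

$$\mathbb E\min(Y_{kj},Y_{mj},T_j)\ge\frac{\mathbb E\min(Y_{kj},T_j)\cdot\mathbb E\min(Y_{mj},T_j)}{T_j}\ge\frac14.$$

In any outcome, at most one $j$ contributes a positive amount to this count for $km$. Summing over $j$ and over the edges proves (2).

Suppose that it is NP-hard to distinguish $\mathrm{val}(\mathcal U)\ge c$ from $\mathrm{val}(\mathcal U)\le r^{-1/\zeta}$. The middle term of (2) is at least $c(1-\zeta)^\kappa s/8$ in the first case and at most $274s/r$ in the second. The gap is thus $\Omega(c(1-\zeta)^\kappa r)$. In each part below, take the largest $\kappa$ for which $16^d\le l$, so that $\log l=\Theta(d)$.

*Part (a).* Fix an integer $g>\max\{4,2/\varepsilon\}$ and let $\zeta=1/g$. Use (F1) with $\delta=2^{-4g^2}/4$, and repeat the game $t=\lceil\kappa/g\rceil$ times. By (F2), the soundness is at most $2^{-g^2t}\le r^{-1/\zeta}$. The completeness is $c=4^{-t}\ge r^{-2/g}/4$, and $(1-\zeta)^\kappa\ge r^{-2/g}$. Since $L=L_0^t$, we have $d=\Theta_g(\kappa r^2)$. The gap is $\Omega(r^{1-4/g})$, which exceeds $(\log l)^{1/2-\varepsilon}$ for large $l$.

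*Part (b).* Use (F3) with $\zeta=1/\kappa$ and $L=2^{4\kappa^2}$. The soundness is $2^{-\kappa^2}=r^{-1/\zeta}$, and both $c$ and $(1-\zeta)^\kappa$ are at least $1/4$. Now $d=\Theta(\kappa^2r^2)$, so the gap is $\Omega(r)=\Omega(\sqrt{\log l}/\log\log l)$. □

The proof uses only that the pairing of copies is maximal. The same bounds therefore hold under the first-come siring rule of [20].

## 4 APPROXIMATION ALGORITHM

### 4.1 Algorithm Overview

In this section, $d=\lceil\log_2l\rceil+1$, and the scales are $t_i=2^i$ for $0\le i<d$. The *profile* of a possibly randomized plan that sells $X$ copies is the nondecreasing concave function $\psi(t)=\mathbb E\min(X,t)$.

SCA has two steps. 1) *Menu Construction (MC)* finds a short menu of plans for each NFT. Mixtures from this menu dominate every achievable profile up to a constant factor. 2) *Scale Coordination (SC)* solves a linear program over these mixtures. Where the program commits strongly to a scale, independent sampling recovers a $1/\sqrt d$ share of the value, up to a constant. Where it commits weakly, directing all NFTs to that scale multiplies the value by $\sqrt d$, again up to a constant, so a random common scale recovers the same share.

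### 4.2 Algorithm Description

*4.2.1 Menu Construction (MC).* For $I\subseteq\{1,\dots,d-1\}$, let $\phi_I(0)=0$ and

$$\phi_I(x)=\min_{0\le i<d}2^{|I\cap\{1,\dots,i\}|}\,(1+x/t_i)\qquad(x\ge1).$$

This function is nondecreasing and concave on the nonnegative integers. Hence, for every $q\le l_k$, the set function $F(B)=\phi_I(\min\{q,|B\cap V_k^{\rm pp}(q)|\})$ is monotone and submodular.

For each pair $(I,q)$, MC applies Lemma 4.1 below to $F$ and adds the resulting randomized plan, with quantity $q$, to the menu $\mathcal M_k$. Thus $|\mathcal M_k|\le2l^2$. MC also computes an estimate $\tilde\psi_\sigma(t_i)$ of the profile of each $\sigma\in\mathcal M_k$, and sets $M_{ki}=\max_{\sigma\in\mathcal M_k}\tilde\psi_\sigma(t_i)$.

Finally, MC finds a *sales plan* for $n_k$. For each $q$, it applies Lemma 4.1 to the sum of the $q$ largest valuations in $B\cap V_k^{\rm pp}(q)$, which is also monotone and submodular. It estimates the resulting payments within a factor of 2 and keeps the best quantity.

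*4.2.2 Scale Coordination (SC).* In the next definition, $x_{ki}$ represents the probability that $n_k$ sells about $t_i$ copies. The variable $y_{mki}$ represents the expected number of copies of $n_m$ that breed with them.

**Definition 4.1 (Schedule).** A schedule for an array $\psi=(\psi_{ki})$ consists of numbers $x_{ki},y_{mki}\ge0$, with $m\ne k$, such that for all indices

$$\sum_jx_{kj}\min(t_i,t_j)\le\psi_{ki},\tag{3}$$

$$\sum_my_{mki}\le t_ix_{ki},\tag{4}$$

$$\sum_{j\le i}\sum_ky_{mkj}\le\psi_{mi},\tag{5}$$

$$y_{mki}\le x_{ki}\psi_{mi}.\tag{6}$$

Its value is $\sum W_{mk}y_{mki}$, and $\Gamma(\psi)$ is the largest value of a schedule. A schedule remains valid when $\psi$ increases.

SC treats a probability distribution $\mu_k$ on each menu as a further variable and puts $\psi_{ki}=\sum_\sigma\mu_k(\sigma)\tilde\psi_\sigma(t_i)$. It maximizes $\sum W_{mk}y_{mki}$ subject to (3)–(5) and, in place of (6), the linear constraints

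$$y_{mki}\le x_{ki}M_{mi},\qquad t_iy_{mki}\le M_{ki}\psi_{mi}.\tag{7}$$

**Algorithm 1: SCA**

1. Run MC and solve the linear program.
2. Choose one of the following options uniformly at random.
   - **(A)** Use the sales plan of every NFT.
   - **(B)** Draw the plan of each $n_k$ from $\mu_k$.
   - **(C)** Draw one uniform scale $i$, and give each $n_k$ a menu plan attaining $M_{ki}$.
3. Sample the plans independently across NFTs, and return their airdrops and quantities.

### 4.3 Theoretical Analysis

For a seed set $S$, let $\tilde S$ keep each of its elements independently with probability $1/2$.

**Lemma 4.1.** *Let $F$ be a polynomial-time computable monotone submodular function on $V$ with $F(\emptyset)=0$. Put $\mathcal F(S)=\mathbb EF(R(S)\setminus S)$ and $Z_F=\sum_{(u,v)\in E}a_{uv}F(\{v\})$. In randomized polynomial time and with high probability, one can:*

*(i) for a given $b\ge1$, find $S$ with $|S|\le b$ and $\mathbb E\mathcal F(\tilde S)\ge\frac18\max_{|O|\le b}\mathcal F(O)\ge Z_F/(8|E|)$;*

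*(ii) for a given $S$, estimate $\mathbb E\mathcal F(\tilde S)$ within any inverse-polynomial multiple of $Z_F$.*

PROOF. Seeding the tail of the edge with the largest term in $Z_F$ earns at least $Z_F/|E|$. Let $R^+(S)=\bigcup_{u\in S}(R(\{u\})\setminus\{u\})$. The function $\mathcal F^+(S)=\mathbb EF(R^+(S))$ is monotone, submodular and at least $\mathcal F(S)$.

Every member of $R^+(S)$ is the head of a live edge. Hence $F(R^+(S))\le\Xi$, where $\Xi=\sum_{(u,v)\text{ live}}F(\{v\})$ has mean $Z_F$. If $Z_F=0$, there is nothing to prove. Otherwise, pick an edge with probability proportional to $a_{uv}F(\{v\})$, and sample the live-edge graph conditioned on that edge being live. This tilts the law by $\Xi/Z_F$. So $Z_FF(\cdot)/\Xi$ is an unbiased estimator with values in $[0,Z_F]$, both for $\mathcal F^+$ and for $\mathcal F$. Hoeffding's inequality gives (ii).

By a union bound, polynomially many samples also estimate $\mathcal F^+$ on all seed sets within $Z_F/(20|E|)$. The greedy algorithm [15], run on the sample average, then finds $S$ with $\mathcal F^+(S)\ge\frac12\max_{|O|\le b}\mathcal F^+(O)$.

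Fix a live-edge graph. Each $v\in R^+(S)$ is reached from a seed $u\ne v$. With probability at least $1/4$, we have $u\in\tilde S$ and $v\notin\tilde S$, so that $v\in R(\tilde S)\setminus\tilde S$. Summing marginal values along a fixed order of $R^+(S)$ and using submodularity gives $\mathbb E\mathcal F(\tilde S)\ge\mathcal F^+(S)/4$. □

**Lemma 4.2.** *MC can be implemented in polynomial time so that the following hold with high probability. All estimates satisfy $\psi_\sigma(t_i)/2\le\tilde\psi_\sigma(t_i)\le\psi_\sigma(t_i)$. For every plan $\sigma^*$ of $n_k$, some distribution $\mu$ on $\mathcal M_k$ satisfies*

$$\sum_\sigma\mu(\sigma)\tilde\psi_\sigma(t_i)\ge\psi_{\sigma^*}(t_i)/96\qquad\text{for all }i.$$

PROOF. Consider the menu plan $\sigma$ for $(I,q)$. Let $Z_0$ be the sum of $a_e$ over the edges entering $V_k^{\rm pp}(q)$. Since $\phi_I(X)\le l\phi_I(1)\mathbf 1[X>0]$, Lemma 4.1(i) gives

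$$\psi_\sigma(t_i)\ge\Pr[X>0]\ge Z_0/(8l|E|).$$

Lemma 4.1(ii), applied to $F(B)=\min\{t_i,q,|B\cap V_k^{\rm pp}(q)|\}$, for which $Z_F=Z_0$, now yields the required estimates.

For the second claim, by the separating hyperplane theorem it suffices to consider each $c\ge0$ with $\sum_ic_i=1$ and find a menu plan with $\sum_ic_i\tilde\psi_\sigma(t_i)\ge\frac1{96}\sum_ic_i\psi_{\sigma^*}(t_i)$.

Let $\phi(x)=\sum_ic_i\min(x,t_i)$. Then $\phi(1)=1$ and $\phi(t_{i-1})\le\phi(t_i)\le2\phi(t_{i-1})$. So some $I$ satisfies $|I\cap\{1,\dots,i\}|=\lceil\log_2\phi(t_i)\rceil$ for all $i$. Concavity gives $\phi(x)\le\phi(t_i)(1+x/t_i)$, so $\phi\le\phi_I$. For $1\le x\le l$, the index with $t_i\le x<2t_i$ shows that $\phi_I(x)\le6\phi(x)$.

Let $\sigma^*$ have quantity $q^*$ and sell $X^*$ copies. The menu plan for $(I,q^*)$ then has $\mathbb E\phi(X)\ge\mathbb E\phi(X^*)/48$. Estimation costs another factor of 2. □

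The next lemma shows that profiles determine the breeding profit up to a constant, despite the competition for copies.

**Lemma 4.3.** *If the variables $X_k\in\{0,\dots,l\}$ are independent and $\psi_{ki}=\mathbb E\min(X_k,t_i)$, then*

$$\Gamma(\psi)/36\le\mathbb E\,\nu(X)\le2\,\Gamma(\psi).$$

PROOF. *Upper bound.* In each outcome, fix an optimal $z$ in (1). Say that $k$ has *level* $i$ if $t_i/2<X_k\le t_i$. Direct each pair as $m\to k$ with $X_m\le X_k$, breaking ties by index. Put

$$x_{ki}=\tfrac12\Pr[k\text{ has level }i],\qquad y_{mki}=\tfrac12\mathbb E\big[z_{mk}\mathbf 1[m\to k,\ k\text{ has level }i]\big].$$

At level $j$, we have $\frac12\min(t_i,t_j)\le\min(t_i,X_k)$, which gives (3). At level $i$, we have $\sum_mz_{mk}\le t_i$, which gives (4). If $m\to k$ and $k$ has level at most $i$, then $X_m\le t_i$, which gives (5). Finally, $z_{mk}\le\min(X_m,t_i)$ when $k$ has level $i$, so independence gives (6). This schedule has value $\mathbb E\nu(X)/2$.

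*Lower bound.* Take an optimal schedule. By a random partition, the NFTs can be split into *guests* and *hosts* so that the terms with $m$ a guest and $k$ a host carry at least a quarter of the value. Set all other $y_{mki}$ to zero. Let $\nu'$ be the linear relaxation of (1) restricted to guest–host pairs. It is nondecreasing and concave in the capacities. Bipartite integrality gives $\nu'\le\nu$ at integer capacities.

*Step 1: simplifying the hosts.* For each host $k$, independently let $\hat X_k=t_j$ with probability $x_{kj}$, and $\hat X_k=0$ otherwise. This is a distribution by (3) with $i=0$. By (3), $\mathbb E\min(\hat X_k,t)\le\mathbb E\min(X_k,t)$ at $t=0,t_0,\dots,t_{d-1}$. The left side is linear between these points and the right side is concave, so the inequality holds throughout $[0,t_{d-1}]$.

Every nondecreasing concave function on $\{0,\dots,t_{d-1}\}$ is a constant plus a nonnegative combination of the functions $\min(\cdot,t)$. Replacing $X_k$ by $\hat X_k$, one host at a time, therefore does not increase $\mathbb E\nu'$.

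*Step 2: dividing the guests' copies among scales.* Ignore guests that never sell, since they have $y=0$. For a guest $m$, write $\psi_m(u)=\mathbb E\min(X_m,u)$ and define

$$J_i=\{u\in(0,t_i]:\psi_m(u)\ge\psi_{mi}/2\},\qquad C_{mi}=\text{length of }J_i\cap(0,X_m).$$

Then $C_{mi}\le\min(X_m,t_i)$. Since $\psi_m'(u)=\Pr[X_m>u]$ almost everywhere, $\mathbb EC_{mi}=\psi_{mi}/2$.

Let $Y_i=\sum_ky_{mki}$. Fix $u$, and let $i^*$ be the largest index with $u\in J_{i^*}$, if there is one. Whenever $u\in J_i$, we have $\psi_{mi}\ge\psi_m(u)$. So (5) gives

$$\sum_{i:\,u\in J_i}\frac{Y_i}{\psi_{mi}}\le\frac{\sum_{i\le i^*}Y_i}{\psi_m(u)}\le\frac{\psi_{mi^*}}{\psi_m(u)}\le2.$$

Integrating over $u\in(0,X_m)$ yields

$$\sum_iY_iC_{mi}/\psi_{mi}\le2X_m.\tag{8}$$

*Step 3: pairing.* Let $Z_{mk}=y_{mki}C_{mi}/(x_{ki}\psi_{mi})$ if $\hat X_k=t_i$, and $Z_{mk}=0$ if $\hat X_k=0$. Then $\mathbb EZ_{mk}=\frac12\sum_iy_{mki}$. By (6), (8) and (4), respectively,

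$$Z_{mk}\le\min(X_m,\hat X_k),\qquad\mathbb E\Big[\sum_kZ_{mk}\,\Big|\,X_m\Big]\le2X_m,\qquad\mathbb E\Big[\sum_mZ_{mk}\,\Big|\,\hat X_k\Big]\le\frac{\hat X_k}2.$$

For positive capacities, define the loads $U_m=\sum_kZ_{mk}/X_m$ and $U_k=\sum_mZ_{mk}/\hat X_k$. Put $z_{mk}=Z_{mk}/(U_m+U_k)$ where $Z_{mk}>0$, and $z_{mk}=0$ elsewhere. This $z$ is feasible for $\nu'$.

Condition on $X_m$ and $\hat X_k$, which determine $Z_{mk}$, and suppose that $Z_{mk}>0$. The pair $(m,k)$ contributes at most 1 to each of the two loads. The other terms of $U_m$ do not involve $\hat X_k$, and the other terms of $U_k$ do not involve $X_m$. The conditional mean of $U_m+U_k$ is therefore at most $(1+2)+(1+\frac12)=\frac92$. Jensen's inequality gives

$$\mathbb Ez_{mk}\ge\tfrac29\,\mathbb EZ_{mk}=\tfrac19\sum_iy_{mki}.$$

Together with the factor $1/4$ from the partition, this proves the lower bound. □

**Theorem 4.4.** *For ANPM under IC or LT, SCA runs in randomized polynomial time and has expected profit $\Omega(\mathrm{OPT}/\sqrt{\log l})$, with an absolute implied constant.*

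PROOF. The menus and the linear program have polynomial size because $l\le\max\{2,|V|\}$. We condition on the success of all sampling in MC, which costs at most a factor of 2. Write $\mathrm{OPT}=TP^*+\mathbb E\nu(X^*)$, and let $\psi^*$ be the profile array of an optimal solution. By Lemma 4.1, option (A) earns at least $TP^*/16$.

Let LP be the optimum of the linear program. Lemma 4.2 supplies mixtures whose array $\psi$ is at least $\psi^*/96$. If $(x,y)$ is a schedule for $\psi^*$, then $(x/96,\,y/96^2)$ is a schedule for $\psi$. Any schedule for $\psi$ satisfies (7), because $\psi_{mi}\le M_{mi}$ and, by (3), $t_ix_{ki}\le M_{ki}$. Lemma 4.3 therefore gives

$$\mathrm{LP}\ge\mathbb E\nu(X^*)/(2\cdot96^2).\tag{9}$$

Now let $(\mu,x,y)$ be the computed optimum, with array $\psi$. Call a triple $(m,k,i)$ *light* if

$$\sqrt d\,\psi_{mi}\le M_{mi}\qquad\text{and}\qquad\sqrt d\,t_ix_{ki}\le M_{ki},$$

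and *heavy* otherwise. Split the objective as $\mathrm{LP}=\mathrm{LP}_{\rm heavy}+\sum_i\mathrm{LP}_i$, where $\mathrm{LP}_i$ comes from the light triples of scale $i$.

*Heavy triples.* For a heavy triple, one of the two inequalities in (7) gives $y_{mki}\le\sqrt d\,x_{ki}\psi_{mi}$. Keeping only the heavy triples and dividing $y$ by $\sqrt d$ thus yields a schedule for $\psi$. The true profiles in option (B) are at least $\psi$. By Lemma 4.3, option (B) earns at least $\mathrm{LP}_{\rm heavy}/(36\sqrt d)$.

*Light triples.* Condition on option (C) choosing scale $i$. The resulting true profiles $\psi'$ satisfy $\psi'_{ki}\ge M_{ki}$. Put $x'_{ki}=M_{ki}/t_i$ for all $k$, and $y'_{mki}=\sqrt d\,y_{mki}$ on the light triples of scale $i$. Set all other entries to zero. This is a schedule for $\psi'$:

- Constraint (3) holds because profiles are concave, nondecreasing and zero at zero.
- If $k$ is the second index of a light triple of scale $i$, then $\sum_my'_{mki}\le\sqrt d\,t_ix_{ki}\le M_{ki}=t_ix'_{ki}$. This gives (4).
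- If $m$ is the first index of such a triple, then $\sum_ky'_{mki}\le\sqrt d\,\psi_{mi}\le M_{mi}\le\psi'_{mj}$ for all $j\ge i$. This gives (5).
- For such a triple, (7) gives $y'_{mki}\le\sqrt d\,x_{ki}M_{mi}\le x'_{ki}\psi'_{mi}$, which is (6).

The value of this schedule is $\sqrt d\,\mathrm{LP}_i$. Applying Lemma 4.3 and averaging over the $d$ scales, option (C) earns at least $\sum_i\mathrm{LP}_i/(36\sqrt d)$.

Altogether, SCA earns at least

$$\frac13\Big(\frac{TP^*}{16}+\frac{\mathrm{LP}}{36\sqrt d}\Big)$$

in expectation. By (9), this is $\Omega(\mathrm{OPT}/\sqrt d)$. □

The guarantee tolerates bounded departures from anonymity. Suppose that an NPM instance and a given table $W$ satisfy $\mathbb E\nu(X)/\Lambda\le\lambda\,OS\le\mathbb E\nu(X)$ for all plans. The true profit and the anonymous profit then differ by a factor of at most $\Lambda$, so SCA is an $O(\Lambda\sqrt{\log l})$-approximation for that instance.

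## 5 CONCLUSION

For anonymous breeding with independent IC or LT cascades, the best approximation factor attainable in randomized polynomial time is $(\log l)^{1/2+o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In this setting, the earlier guarantee's dependence on valuations and offspring values can be removed entirely, while a dependence on the edition size is unavoidable. The constants in both bounds are large, and the results are asymptotic. Under the UGC, the two bounds differ by a factor of $O(\log\log l)$, and closing this gap remains open.
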